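\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\ND}{ND}

\begin{document}

\title{A short convergence proof for the branch and bound method for properly Pareto optimal solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wu and Yang proposed a branch and bound algorithm that approximates the $\epsilon$-properly Pareto optimal solutions of a Lipschitz multiobjective problem. Their convergence result says that the algorithm terminates, loses none of these solutions and, if upper bounds are computed at box midpoints, returns $\varepsilon$-efficient points. We give a short, self-contained proof. Its main step is to choose a minimal element of a finite set, made up of one hypothetical competitor and the upper bounds computed during the run. This step replaces the auxiliary bound and the case distinction of the original proof. It also covers competitors in discarded boxes, which that proof omits, without any existence theorem for efficient points. The midpoint assumption turns out to be unnecessary, and $\varepsilon$-efficiency holds with respect to the larger ordering cone.
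\end{abstract}

\section{Introduction}

A multiobjective optimization problem usually has a large set of Pareto optimal solutions. Branch and bound methods approximate this set by subdividing the variable space and discarding boxes that cannot contribute to it \cite{EKMS,EP,FT,NE}. A decision maker, however, often needs only a part of the set, for instance the solutions with bounded trade-offs.

For this purpose Wu and Yang \cite{WY} based the discarding test on a polyhedral cone containing the nonnegative orthant. Other cones are considered in their later paper \cite{WYcone}. The main result of \cite{WY} is global convergence, stated there as Theorems 3--5 and Corollary 1. The algorithm stops, its boxes cover all $\epsilon$-properly Pareto optimal solutions, and with midpoint upper bounds its output is $\varepsilon$-efficient.

The last assertion is the substantial one. Its proof in \cite{WY} follows that of \cite[Theorem 3]{WYref}. It derives a bound on the box diameter from the stopping rule, constructs an auxiliary lower bound, and distinguishes whether a competitor lies in the box of the returned point or in another remaining box. Competitors in discarded boxes are not treated, although they require an argument (Example~\ref{ex:1}).

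The standard tool for such points is external stability: under a closed pointed convex cone, every element of a compact set lies above a minimal element \cite[Theorem 3.2.9]{SNT}. It turns a lower bound set for the nondominated points into one for all objective vectors. A small gap between lower and upper bounds then certifies approximate optimality. This is the approach of the enclosure framework of Eichfelder, Kirst, Meng and Stein \cite{EKMS}, and external stability also underlies Warnow's recent general theory \cite[Lemma 2.3]{W}.

In this paper we observe that a competitor need not be improved to an efficient point. It is enough to improve it to a point that none of the \emph{finitely many upper bounds computed so far} dominates, since the algorithm cannot have discarded such a point. The resulting proof has the following features:
\begin{itemize}
\item It uses only the Lipschitz estimate, the shrinking of the boxes and elementary properties of the order. No outside result is invoked.
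\item It needs no auxiliary bound, no distinction between boxes, no enclosure and no compactness argument.
\item It allows any rule for choosing feasible points in the boxes, including the evolutionary search used in the experiments of \cite{WY}.
\item It gives $\varepsilon$-efficiency for the cone order, which implies the Pareto version stated in \cite{WY}.
\end{itemize}
Our arguments for termination and covering are essentially those of \cite{WY}, in shorter form. Certifying accuracy by a gap between bound sets is a known idea \cite{EKMS}. So is accounting for discarded regions by finitely many evaluated points, as in the covering method of Evtushenko and Posypkin \cite{EP}. Our contribution is the proof of Theorem~\ref{th:3}, which combines these two ideas for an algorithm that keeps no archive of earlier upper bounds.

Section 2 fixes the notation. Section 3 recalls the algorithm and proves its convergence. Section 4 contains two examples that explain the difference from the original argument.

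\section{Basic notions of multiobjective optimization}

We consider the problem
\begin{equation}\label{mop}
\min_{x\in\Omega}\ F(x)=(f_1(x),\dots,f_m(x))^T,
\end{equation}
where $\Omega$ is a subset of a box $B_0\subset\R^n$. In \cite{WY} it is described by continuous inequality constraints, but its form plays no role here. Each $f_i$ has Lipschitz constant $L_i$ on $B_0$ for the Euclidean norm. We put $L=(L_1,\dots,L_m)^T$ and $e=(1,\dots,1)^T$.

For vectors, $y\leqq z$ means $y_i\le z_i$ for all $i$, and $y\le z$ means $y\leqq z$ and $y\ne z$. Fix a cone parameter $\epsilon\in[0,1]$, not to be confused with the accuracy $\varepsilon$. Let $\cT_\epsilon$ be the $m\times m$ matrix with $1$ on the diagonal and $\epsilon$ elsewhere, and let $\cC_\epsilon=\{y:\cT_\epsilon y\geqq0\}$. We use the two solution concepts of \cite{WY}, the second of which is due to Wierzbicki.

\begin{definition}
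A point $\tilde x\in\Omega$ is \emph{$\varepsilon$-efficient} if no $x\in\Omega$ satisfies $F(x)\le F(\tilde x)-\varepsilon e$.
\end{definition}

\begin{definition}
A point $x^*\in\Omega$ is \emph{$\epsilon$-properly Pareto optimal} if no $x\in\Omega$ satisfies $F(x^*)-F(x)\in\cC_\epsilon\setminus\{0\}$. These points form the set $X^*_\epsilon$.
\end{definition}

We say that $y$ \emph{$\epsilon$-dominates} $z$, and write $y\le_\epsilon z$, if $\cT_\epsilon y\le\cT_\epsilon z$. In that case $z-y\in\cC_\epsilon\setminus\{0\}$. The relation is irreflexive and transitive because $\le$ is. Since $\cT_\epsilon$ has nonnegative entries and a positive diagonal, $y\le z$ implies $y\le_\epsilon z$, and
\begin{equation}\label{chain}
y'\leqq y\le_\epsilon z\leqq z'\quad\Longrightarrow\quad y'\le_\epsilon z'.
\end{equation}
For a finite set $A\subset\R^m$, let $\ND(A)$ consist of the elements that no element of $A$ $\epsilon$-dominates. Every element of $A$ equals or is $\epsilon$-dominated by an element of $\ND(A)$, because a descending chain cannot repeat an element.

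Finally, the directed Hausdorff distance is $d_h(A,A')=\sup_{a\in A}\inf_{a'\in A'}\|a-a'\|$, and $d_H(A,A')=\max\{d_h(A,A'),d_h(A',A)\}$.

\section{The branch and bound algorithm}

\subsection{The discarding test}

A box $B\subseteq B_0$ with midpoint $c$ and diameter $\omega$ receives the lower bound $l(B)=F(c)-\frac{\omega}{2}L$. Every $x\in B$ is within $\omega/2$ of $c$, so the Lipschitz condition gives
\begin{equation}\label{lip}
l(B)\leqq F(x)\leqq l(B)+\omega L\qquad(x\in B).
\end{equation}
The test of \cite{WY} discards $B$ when one of the current feasible objective vectors $\epsilon$-dominates $l(B)$.

\subsection{The complete algorithm}

Boxes are always bisected by halving a longest side. All boxes obtained from $B_0$ by $k$ bisections therefore have the same diameter $\omega_k$. The following is Algorithm 3 of \cite{WY}.

\medskip
\noindent\textbf{Algorithm 1.} Given $\varepsilon,\delta>0$, set $\cB_0=\{B_0\}$ and repeat for $k=1,2,\dots$:
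\begin{enumerate}
\item Bisect every box of $\cB_{k-1}$. Apply a feasibility test, which removes only boxes disjoint from $\Omega$. Call the remaining collection $\cB'_k$.
\item Set $\cL_k=\ND(\{l(B):B\in\cB'_k\})$.
\item In each $B\in\cB'_k$ with $l(B)\in\cL_k$, choose finitely many feasible points. Let $\cX$ be the set of all these points. Set $\cU_k=\ND(F(\cX))$ and $\cX_k=\{x\in\cX:F(x)\in\cU_k\}$.
\item Obtain $\cB_k$ from $\cB'_k$ by discarding each $B$ such that $u\le_\epsilon l(B)$ for some $u\in\cU_k$.
\item If $d_h(\cU_k,\cL_k)\le\varepsilon$ and $\omega_k\le\delta$, stop and return $\cB_k$, $\cU_k$ and $\cX_k$.
\end{enumerate}

The points in Step 3 may be midpoints or the results of any heuristic. The analysis in \cite{WY} presupposes that this step finds feasible points. If it finds none, we read the distance in Step 5 as $0$, and the statements below remain true. As in that analysis, $F$ and its scaling are fixed during the run.

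\subsection{Convergence results}

We first treat termination.

\begin{theorem}\label{th:1}
Algorithm 1 stops after finitely many iterations.
\end{theorem}

\begin{proof}
A box of diameter $\omega$ has a side of length at least $\omega/\sqrt n$. Hence $\omega_k^2\le(1-\frac{3}{4n})\,\omega_{k-1}^2$, and $\omega_k\to0$. Each $u\in\cU_k$ is the image of a point in a box $B$ with $l(B)\in\cL_k$, so \eqref{lip} gives $d_h(\cU_k,\cL_k)\le\omega_k\|L\|$. Both conditions of Step 5 therefore hold for large $k$.
\end{proof}

Next we identify points that the algorithm cannot lose.

\begin{theorem}\label{th:2}
If $x\in\Omega$ and no vector of $\cU_1\cup\dots\cup\cU_k$ $\epsilon$-dominates $F(x)$, then $x$ lies in a box of $\cB_k$. In particular, $X^*_\epsilon\subseteq\bigcup_{B\in\cB_k}B$ for every $k$.
\end{theorem}

\begin{proof}
Step 1 loses no feasible point. If Step 4 discarded a box $B\ni x$ in an iteration $j\le k$, then some $u\in\cU_j$ would satisfy $u\le_\epsilon l(B)\leqq F(x)$. By \eqref{chain}, this contradicts the hypothesis. Points of $X^*_\epsilon$ satisfy the hypothesis because each $\cU_j$ is contained in $F(\Omega)$.
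\end{proof}

\begin{corollary}\label{cor}
Suppose that $X^*_\epsilon\neq\emptyset$ and that the algorithm runs without Step 5. For each $x\in X^*_\epsilon$ choose a box $B(x,k)\in\cB_k$ containing $x$. Then
\[
d_H\Big(X^*_\epsilon,\bigcup_{x\in X^*_\epsilon}B(x,k)\Big)\le\omega_k\to0 .
\]
\end{corollary}

\begin{proof}
The union contains $X^*_\epsilon$, and every point of $B(x,k)$ is within $\omega_k$ of $x$.
\end{proof}

We come to the accuracy of the output.

\begin{theorem}\label{th:3}
Let Algorithm 1 stop in iteration $k$, and let $\tilde x\in\cX_k$. Then no $x\in\Omega$ satisfies $F(x)\le_\epsilon F(\tilde x)-\varepsilon e$. In particular, $\tilde x$ is an $\varepsilon$-efficient solution of \eqref{mop}.
\end{theorem}

\begin{proof}
By Step 5, some $l\in\cL_k$ is within $\varepsilon$ of $F(\tilde x)$, so $F(\tilde x)-\varepsilon e\leqq l$. Suppose that a point $x$ as in the statement exists. The set
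\[
A=\{F(x)\}\cup\cU_1\cup\dots\cup\cU_k\subseteq F(\Omega)
\]
is finite, so some $F(x')\in\ND(A)$, with $x'\in\Omega$, equals or $\epsilon$-dominates $F(x)$. By Theorem~\ref{th:2}, $x'$ lies in a box $B\in\cB_k\subseteq\cB'_k$. Then
\[
l(B)\leqq F(x')\le_\epsilon F(\tilde x)-\varepsilon e\leqq l .
\]
Thus $l(B)\le_\epsilon l$ by \eqref{chain}, which contradicts $l\in\cL_k$. The last assertion follows because $\le$ implies $\le_\epsilon$.
\end{proof}

This completes the convergence proof. The two remarks below are not needed for it. They show that the result also covers alternative readings of \cite{WY}.

\begin{remark}
Theorem 5 of \cite{WY} denotes the solution set by $\cX$ rather than $\cX_k$. Under its midpoint assumption the two sets coincide. Indeed, $F(\cX)$ is then contained in the translate $\cL_k+\frac{\omega_k}{2}L$, in which no element $\epsilon$-dominates another.
\end{remark}

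\begin{remark}
In \cite{WY}, dominance is described both by $\cT_\epsilon y\le\cT_\epsilon z$ and by $z-y\in\cC_\epsilon\setminus\{0\}$. These agree for $\epsilon<1$, since $\cT_\epsilon$ is then invertible. For $\epsilon=1$ put $s(y)=\sum_i y_i$. The first relation, treated above, is $s(y)<s(z)$. The second, which we write $y\prec z$, means $s(y)\le s(z)$ and $y\ne z$. It is not an order when $m\ge2$, but the results persist if the algorithm is run with it.

In that case $\cL_k$ and $\cU_k$ each contain at most one vector, which has the least sum in the set being filtered. Since $u\prec l(B)\leqq F(x)$ still implies $u\prec F(x)$, the proofs of Theorems~\ref{th:1} and \ref{th:2} and Corollary~\ref{cor} apply with $\prec$ in place of $\le_\epsilon$. For Theorem~\ref{th:3}, fix $x\in\Omega$. If $u$ discards a box containing a feasible point $x'$, then $s(u)\le s(F(x'))$, and the box in which $u$ was found is kept because $u\not\prec u$. By induction, each $\cB_k$ has a box $B$ containing a feasible $x'$ with $s(F(x'))\le s(F(x))$. With $l$ as in the proof above,
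\[
s(F(\tilde x)-\varepsilon e)\le s(l)\le s(l(B))\le s(F(x)),
\]
which is the assertion of Theorem~\ref{th:3}.
\end{remark}

\section{Examples}

In both examples $\Omega=B_0=[0,1]$, $F(x)=(x,x)^T$ and $L=e$. The lower bound of an interval $[a,b]$ is then $ae$.

\begin{example}\label{ex:1}
An argument that inspects only the last iteration cannot prove Theorem~\ref{th:3}. Take midpoints and $\varepsilon=\delta=1/4$, and suppose that a faulty test in the first iteration keeps $[1/2,1]$ instead of $[0,1/2]$. A correct second iteration gives $\cL_2=\{\frac12e\}$ and $\cU_2=\{\frac58e\}$. Since
\[
d_h(\cU_2,\cL_2)=\tfrac12\omega_2\|L\|=\sqrt2/8<\varepsilon
\]
and $\omega_2=\delta$, the run stops with $\tilde x=5/8$. No point $x$ of a remaining box satisfies $F(x)\le F(\tilde x)-\varepsilon e$, but $x=0$ does. The earlier discarding decisions must therefore enter the proof. In ours they enter through the set $A$.
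\end{example}

\begin{example}
The proof in \cite{WY} starts from the inequality $\frac12\omega_k\|L\|\le\varepsilon$ at termination. This can fail when Step 3 uses points other than midpoints. Choose left endpoints and $\delta=1/2$. Then $\cU_1=\cL_1=\{0\}$, so the algorithm stops in the first iteration for every $\varepsilon>0$, whereas $\frac12\omega_1\|L\|=\sqrt2/4$. The proof of Theorem~\ref{th:3} is unaffected, because it does not use the size of the boxes.
\end{example}

\section{Conclusion}

We have proved the convergence result of Wu and Yang without the midpoint assumption and with accuracy measured in the cone order. One observation gives both the covering property and $\varepsilon$-efficiency: a feasible point can be lost only if one of the finitely many computed upper bounds dominates its image. The proofs of Theorems~\ref{th:1}--\ref{th:3} use only that dominance is a strict partial order extending the Pareto order. They therefore also apply when Algorithm 1 is run with any pointed convex cone containing $\R^m_+$, with the efficient set for that cone in place of $X^*_\epsilon$.

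\end{document}
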